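# CHARACTERIZING THE TIGHTNESS OF BAGGING FOR BOUNDED STOCHASTIC PROGRAMS VIA A COLORFUL HELLY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bagging sample average approximations of size $k$ gives confidence intervals for their expected value $W_k$, which lies below the optimal value $Z^*$ of a stochastic program. These intervals locate $Z^*$ only when $k$ is large enough. We determine when one bag size suffices for all distributions, for every cost function that takes values in $[0,1]$ and satisfies a separability condition. The bias $Z^*-W_k$ vanishes uniformly if and only if a colorful Helly dimension $d_\gamma$ is finite at every scale $\gamma>0$. The same condition is necessary for any method to give arbitrarily short distribution-free intervals for $Z^*$. The bag size needed for worst-case bias $\varepsilon$ is at least $\varepsilon d_{2\varepsilon}$ and at most of order $1+d_{\varepsilon/4}^2\varepsilon^{-2}\log(2/\varepsilon)$. Examples show that neither power of the dimension can be improved.

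## 1 INTRODUCTION

Bagging averages the outputs of a procedure over many resamples of the data. In stochastic optimization, it is used to bound the optimal value, and hence the optimality gap of a candidate solution (Lam and Qian 2018). Its appeal is that the bound needs no convexity, smoothness or uniqueness.

More precisely, one solves a sample average approximation (SAA) on each of $D$ subsamples, or bags, of size $k$. The average of the resulting values estimates the expected SAA value $W_k$, which never exceeds the true optimal value $Z^*$ (Mak et al. 1999). Roy Chowdhury and Lam (2025) construct asymptotically exact cheap bootstrap intervals for $W_k$ with $k$ fixed, and Roy Chowdhury and Lam (2026) allow $k$ to grow. To read such an interval as a two-sided statement about $Z^*$, one must know that $W_k$ is close to $Z^*$. Neither more data nor more bags can reduce this bias.

Our focus is this remaining step. Since the distribution is unknown, we ask which cost functions admit a bag size that works for every distribution, and how large it must be.

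A natural first attempt is to require uniform convergence of the sample costs. This is characterized by the fat-shattering dimension (Alon et al. 1997), but it is too strong. It fails even for Lipschitz convex programs whose SAA values converge uniformly (Shalev-Shwartz et al. 2010). The reason is that uniform convergence controls every decision, including those that are never close to optimal.

Our main contribution is a necessary and sufficient condition for bounded costs, under a separability assumption. The condition is an approximate form of the colorful Helly theorem of convex geometry. It defines a dimension that plays the same role for the optimal value as the fat-shattering dimension does for uniform convergence. If the dimension is finite at every scale, bagging gives arbitrarily short distribution-free intervals for $Z^*$. Otherwise no method does. Up to changes of scale and factors depending on the accuracy, the required bag size lies between the dimension and its square, and both extremes occur. We also give an exact formula for $\lim_k W_k$ at a single distribution.

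## 2 STOCHASTIC OPTIMIZATION AND THE BAG SIZE

### 2.1 Problem Formulation

Write $F(c)=\int c\,dF$. For a decision set $\mathcal X$ and a distribution $F$ on a scenario space $\Xi$, consider

$$Z^*(F)=\inf_{x\in\mathcal X}F(h(x,\cdot)).\tag{1}$$

**Assumption 1** The space $\Xi$ is Polish, and each $h(x,\cdot):\Xi\to[0,1]$ is Borel. There is a countable $\mathcal X_0\subseteq\mathcal X$ such that, for every $F$, restricting (1) to $\mathcal X_0$ leaves its value unchanged.

The last condition holds if $\mathcal X$ is countable, or if $\mathcal X$ is a separable metric space and $h$ is continuous in $x$. It serves only to ensure measurability.

The functional $Z^*$ is concave. More generally, a random distribution $Q$ with mean $F$ satisfies

$$\mathbb E\,Z^*(Q)\le Z^*(F).\tag{2}$$

Define

$$H_k(\xi_1,\dots,\xi_k)=\inf_{x\in\mathcal X}\frac1k\sum_{i=1}^kh(x,\xi_i),\qquad W_k(F)=\mathbb E_{F^k}H_k.$$

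The sequence $W_k(F)$ is nondecreasing and at most $Z^*(F)$ (Mak et al. 1999). We study the worst-case bias and the required bag size,

$$\Delta_k=\sup_F\{Z^*(F)-W_k(F)\},\qquad k^*(\varepsilon)=\inf\{k\ge1:\Delta_k\le\varepsilon\}.$$

Throughout, $C$ denotes a universal constant.

### 2.2 Tightness and Related Existing Approaches

The usual bounds on the SAA bias assume a finite decision set or Lipschitz costs on a compact set (Kleywegt et al. 2002; Shapiro et al. 2009). Shalev-Shwartz et al. (2010) show that $\Delta_k\to0$ whenever some algorithm finds near-optimal decisions uniformly over distributions. These are all sufficient conditions. The necessary and sufficient condition in Vapnik (1998, Chapter 3) concerns strict consistency, a stronger property that must survive the deletion of all good decisions.

In the related setting of distribution-free property testing, Blais et al. (2021) obtain lower bounds from a variant of the VC dimension. We know of no earlier combinatorial characterization of when $\Delta_k\to0$, or of when $Z^*$ can be estimated uniformly.

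Our condition comes from the colorful Helly theorem of Lovász (see Bárány 1982). Take $p+1$ finite families of convex sets in $\mathbb R^p$, thought of as colors. The theorem says that if every choice of one set per color has a common point, then all sets of some color have a common point. Adiprasito et al. (2020) prove approximate versions that do not depend on $p$.

The closest earlier result in spirit is due to Holmsen (2020). He derives a fractional Helly property from a colorful one in abstract set systems, with a very small constant. His conclusion gives a point in a positive fraction of the sets, whereas we need the optimal value up to an additive error, for real-valued costs. Balas and Yu (1989) prove a related counting theorem for maximal cliques in graphs. Helly numbers without colors also appear in proper learning (Bousquet et al. 2020).

## 3 THEORETICAL GUARANTEES

We first define the dimension and state the main results. We then prove an inequality for distributions with finite support, extend it to all distributions, and establish the converse.

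### 3.1 The Colorful Helly Dimension

A *budget* is a Borel function $c:\Xi\to[0,1]$. It is *$\gamma$-infeasible* if

$$Z^*(F)>F(c)+\gamma\quad\text{for some }F.$$

Budgets $c_1,\dots,c_r$ are *compatible* if, for all $\xi_1,\dots,\xi_r\in\Xi$ and all probability vectors $w$,

$$\inf_{x\in\mathcal X}\sum_{i=1}^rw_ih(x,\xi_i)\le\sum_{i=1}^rw_ic_i(\xi_i).\tag{3}$$

**Definition 1** The *colorful Helly dimension* $d_\gamma$ is the supremum of the lengths of compatible lists of $\gamma$-infeasible budgets. Repetitions are allowed, as is the empty list. The *one-color dimension* $s_\gamma$ is the same supremum over lists whose members are all equal.

Thus $s_\gamma\le d_\gamma$, and $s_\gamma\ge1$ whenever $d_\gamma\ge1$.

To see the geometry, regard $c_i$ as a color consisting of the constraints $h(x,\xi)\le c_i(\xi)$, $\xi\in\Xi$. By the separating hyperplane theorem, (3) says that any choice of one constraint per color can be met in expectation, up to an arbitrarily small error, by a randomized decision. Infeasibility implies that no randomized decision meets all constraints of one color, even with slack $\gamma$. Like shattering, the definition involves every choice of scenarios and no sampling.

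**Theorem 1 (Characterization of Uniform Tightness)** Under Assumption 1, the following are equivalent.

- (a) $d_\gamma<\infty$ for every $\gamma>0$.
- (b) $\Delta_k\to0$.
- (c) For every $\varepsilon>0$, some procedure using a fixed number of i.i.d. observations returns an interval of length at most $\varepsilon$ that contains $Z^*(F)$ with probability at least $3/4$, for every $F$.

When these hold, Algorithm 1 gives such intervals at any confidence level below one.

**Theorem 2 (Required Bag Size)** Suppose Assumption 1 holds. Let $\gamma>0$ and $d=d_\gamma$. If $d=0$, then $\Delta_k\le\gamma$ for all $k$. If $1\le d<\infty$, then for all integers $k\ge d$ and $M\ge1$,

$$\Delta_k\le2\gamma+\frac1M+\frac dk+\sqrt{\frac{d\,[(s_\gamma+1)\log M+\log(ek/d)]}{2k}}.\tag{4}$$

If $1\le d\le\infty$, then for all integers $j,k\ge1$,

$$\Delta_k\ge\frac1j\left[\gamma-\left(\frac kd\right)^j\right].\tag{5}$$

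Consequently, for $0<\varepsilon<1$ and every integer $j\ge1$,

$$\varepsilon^{1/j}\,d_{(j+1)\varepsilon}\ \le\ k^*(\varepsilon)\ \le\ 1+C\,d_{\varepsilon/4}\,s_{\varepsilon/4}\,\frac{\log(2/\varepsilon)}{\varepsilon^2}.\tag{6}$$

Section 4.1 shows that the product of the two dimensions in (6) is unavoidable.

> **Algorithm 1: Bagging Confidence Interval for $Z^*$**
>
> **Input:** Data $\xi_{1:n}$; bag size $k\le n$; number of bags $D\ge1$; level $1-\alpha$; a bound $\beta\ge\Delta_k$, such as (4).
>
> 1. Draw $D$ bags of size $k$, each without replacement.
> 2. Let $Z^D_{n,k}$ be the average of their SAA values.
> 3. Set $\rho=\sqrt{\log(2/\alpha)/(2k)}$.
>
> **Output:** $[Z^D_{n,k}-\rho,\ Z^D_{n,k}+\rho+\beta]$.

The upper endpoint of the cheap bootstrap interval of Roy Chowdhury and Lam (2025) can likewise be increased by $\beta$. Under their conditions, the result covers $Z^*$ with asymptotic probability at least $1-\alpha$.

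### 3.2 A Counting Inequality for Finite Supports

The main tool bounds the SAA bias by counting compatible lists. Its induction is modeled on Pajor's (1985) proof of the lemma of Sauer (1972), which Karpovsky and Milman (1978) extended to larger alphabets. Here the objects counted are budgets, and random exponential thresholds turn the count into a bound on $H_k$.

Let $Q_1,\dots,Q_k$ have finite supports $T_1,\dots,T_k$. For each $i$, let $\mathcal C_i$ be a set of functions from $T_i$ to $[0,1]$. A *pattern* is a list $(c_i)_{i\in I}$ with $I\subseteq\{1,\dots,k\}$ and $c_i\in\mathcal C_i$. A set $\mathcal Y\subseteq\mathcal X$ *realizes* the pattern if, for every $(t_i)\in\prod_{i\in I}T_i$, some $x\in\mathcal Y$ satisfies

$$h(x,t_i)\le c_i(t_i)\quad\text{for all }i\in I.$$

The empty pattern is realized exactly when $\mathcal Y$ is nonempty.

**Lemma 1 (Counting Inequality)** Fix $\gamma\ge0$, integers $M,G\ge1$, and the grid $\mathbb G=\{1/M,2/M,\dots,1\}$. Suppose that:

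1. each $\mathcal C_i$ has at most $G$ members;
2. every $u:T_i\to\mathbb G$ with $Q_i(u)<Z^*(Q_i)-\gamma$ satisfies $u\le c$ for some $c\in\mathcal C_i$;
3. every pattern realized by $\mathcal X$ has $|I|\le d$.

Then, for independent $\xi_i\sim Q_i$,

$$\frac1k\sum_{i=1}^kZ^*(Q_i)-\mathbb EH_k\le\gamma+\frac1M+\frac dk+\sqrt{\frac{\log\Phi}{2k}},\qquad\text{where }\Phi=\sum_{j=0}^d\binom kjG^j.$$

*Proof.* Round $h$ up to a function $\tilde h$ with values in $\mathbb G$, so that $h\le\tilde h\le h+1/M$. Fix $\lambda>0$. Let $\ell_1,\dots,\ell_k$ be independent of each other and of the $\xi_i$, with $\mathbb P(\ell_i\ge v)=e^{-\lambda v}$ for $v\ge0$. Put

$$\theta_i=\exp\{-\lambda(Z^*(Q_i)-\gamma)+\lambda^2/8\}.$$

For $0\le m\le k$ and $\mathcal Y\subseteq\mathcal X$, define

$$p_m(\mathcal Y)=\mathbb P\big(\text{some }x\in\mathcal Y\text{ has }\tilde h(x,\xi_i)\le\ell_i\text{ for all }i\le m\big).$$

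Let $\Pi_m(\mathcal Y)$ be the set of patterns realized by $\mathcal Y$ with $I\subseteq\{1,\dots,m\}$. Give such a pattern $\pi$ the weight $\omega_m(\pi)=\prod_{i\le m,\,i\notin I}\theta_i$. We claim that

$$p_m(\mathcal Y)\le\sum_{\pi\in\Pi_m(\mathcal Y)}\omega_m(\pi)\qquad\text{for every }\mathcal Y.\tag{7}$$

For $m=0$, both sides equal $\mathbf 1\{\mathcal Y\ne\emptyset\}$. For $m\ge1$, set

$$\mathcal Y(t,v)=\{x\in\mathcal Y:\tilde h(x,t)\le v\}.$$

Given $\pi\in\Pi_{m-1}(\mathcal Y)$ and $t\in T_m$, let $u_\pi(t)$ be the least $v\in\mathbb G$ for which $\mathcal Y(t,v)$ realizes $\pi$. It exists because $\mathcal Y(t,1)=\mathcal Y$. For any $v\ge0$, the set $\mathcal Y(t,v)$ realizes $\pi$ exactly when $v\ge u_\pi(t)$. Also, a subset of $\mathcal Y$ can realize only patterns that $\mathcal Y$ realizes. Conditioning on $(\xi_m,\ell_m)$ and using the induction hypothesis therefore gives

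$$p_m(\mathcal Y)=\mathbb E\,p_{m-1}\big(\mathcal Y(\xi_m,\ell_m)\big)\le\sum_{\pi\in\Pi_{m-1}(\mathcal Y)}\omega_{m-1}(\pi)\,Q_m(e^{-\lambda u_\pi}).$$

We bound each term by the weight of a pattern in $\Pi_m(\mathcal Y)$.

- If $Q_m(u_\pi)\ge Z^*(Q_m)-\gamma$, Hoeffding's lemma gives $Q_m(e^{-\lambda u_\pi})\le\theta_m$. The term is then at most $\omega_m(\pi)$.
- Otherwise, choose $c\in\mathcal C_m$ with $c\ge u_\pi$. For each $t\in T_m$, the set $\mathcal Y(t,u_\pi(t))$ realizes $\pi$, and its members satisfy $h(x,t)\le c(t)$. Hence $\mathcal Y$ realizes the extended pattern $(\pi,c)$. The term is at most $\omega_{m-1}(\pi)=\omega_m((\pi,c))$.

Different $\pi$ lead to different patterns, which proves (7).

Since $\theta_i\ge e^{-\lambda}$, conditions 1 and 3 now yield

$$p_k(\mathcal X)\le\Phi\,e^{\lambda d}\prod_{i=1}^k\theta_i.$$

For a lower bound, condition on $\xi_{1:k}$ and use a decision minimizing $\sum_i\tilde h(x,\xi_i)$. Jensen's inequality gives

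$$p_k(\mathcal X)\ge\mathbb E\exp\Big\{-\lambda\min_x\sum_i\tilde h(x,\xi_i)\Big\}\ge\exp\{-\lambda k(\mathbb EH_k+1/M)\}.$$

Comparing the two bounds, we obtain

$$\frac1k\sum_iZ^*(Q_i)-\mathbb EH_k\le\gamma+\frac1M+\frac dk+\frac\lambda8+\frac{\log\Phi}{\lambda k}.$$

Taking the infimum over $\lambda>0$ completes the proof. □

### 3.3 Extending the Inequality to Arbitrary Distributions

Lemma 1 is useful when the supports are small. The next lemma writes any distribution as a mixture of distributions with small support, at little cost in optimal value.

**Lemma 2 (Sparse Decomposition)** Suppose $s=s_\gamma+1$ is finite. For every $F$ and $\eta>0$, there is a random distribution $Q$ with at most $s$ atoms such that

$$\mathbb EQ=F,\qquad\mathbb EZ^*(Q)\ge Z^*(F)-\gamma-\eta.$$

*Proof.* Choose an integer $N\ge2s/\eta$. Let $A\subseteq\Xi^N$ be the Borel set of tuples with at most $s$ distinct entries, and put $\phi=H_N\mathbf 1_A$. By Kellerer's duality theorem (Section A), there are a law $\nu$ on $\Xi^N$ with all marginals equal to $F$, and integrable functions $f_1,\dots,f_N$, such that

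$$\sum_lf_l(\zeta_l)\ge\phi(\zeta)\ \text{ for all }\zeta,\qquad\sum_lF(f_l)\le\nu(\phi)+\eta/2.$$

Let $g=\sum_lf_l$. Since $\phi$ is symmetric, averaging the first inequality over cyclic shifts gives $N^{-1}\sum_lg(\zeta_l)\ge\phi(\zeta)$. It follows that $g\ge0$, and that

$$Z^*(R)\le R(g)\tag{8}$$

for every distribution $R$ with at most $s$ atoms whose weights are multiples of $1/N$.

Set $c=\min\{1,g+s/N\}$. We show that $Z^*(R)\le R(c)$ for every $R$ with at most $s$ atoms.

First suppose $c<1$ at all atoms of $R$. Round $R$ to a distribution on the same atoms whose weights are multiples of $1/N$, changing each weight by at most $1/N$. Since $|h-g|\le1$ at these atoms, (8) gives $Z^*(R)\le R(g)+s/N=R(c)$.

In general, write $R=\tau R'+(1-\tau)R''$, with $R'$ supported on $\{c<1\}$ and $R''$ on $\{c=1\}$. Then $Z^*(R)\le\tau Z^*(R')+1-\tau\le R(c)$.

Thus $s$ copies of $c$ are compatible. Because $s>s_\gamma$, the budget $c$ is not $\gamma$-infeasible, and so

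$$Z^*(F)\le F(c)+\gamma\le\nu(\phi)+\eta+\gamma.$$

Now draw $\zeta\sim\nu$. If $\zeta\in A$, let $Q$ be its empirical distribution. Otherwise, let $Q$ be the point mass at a uniformly chosen entry of $\zeta$. Then $\mathbb EQ=F$ and $\mathbb EZ^*(Q)\ge\nu(\phi)$. □

*Proof of the upper bounds in Theorem 2.* The single budget $H_1$ is compatible. If $d=0$, it is therefore not $\gamma$-infeasible, so $\Delta_k\le\Delta_1\le\gamma$.

Suppose $1\le d<\infty$. Draw independent copies $Q_1,\dots,Q_k$ of the distribution in Lemma 2, and then draw $\xi_i\sim Q_i$ independently. Unconditionally, the $\xi_i$ are i.i.d. from $F$.

Condition on the $Q_i$. Let $\mathcal C_i$ consist of all $u:T_i\to\mathbb G$ with $Q_i(u)<Z^*(Q_i)-\gamma$. There are at most $G=M^{s_\gamma+1}$ of these. Extending each by the value 1 outside $T_i$ gives a $\gamma$-infeasible budget. The extensions of a realized pattern are compatible, because a budget value of 1 is always met. Hence realized patterns have length at most $d$, and Lemma 1 applies with $\Phi\le(ek/d)^dG^d$. Averaging over the $Q_i$ and letting $\eta\to0$ proves (4).

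For the upper bound in (6), we may assume $1\le d_{\varepsilon/4}<\infty$. Take $\gamma=\varepsilon/4$, $M=\lceil4/\varepsilon\rceil$, and

$$k=d\,\big\lceil C's_\gamma\,\varepsilon^{-2}\log(2/\varepsilon)\big\rceil.$$

For a large enough universal constant $C'$, the last two terms of (4) sum to at most $\varepsilon/4$. □

### 3.4 Necessity of a Finite Dimension

For the converse, we repeatedly resample a mixture of colors. Each round loses at most $\Delta_k$ in optimal value and moves every color toward a point mass, where compatibility applies.

*Proof of the lower bounds in Theorem 2.* Let $c_1,\dots,c_r$ be compatible, with $Z^*(F_i)>F_i(c_i)+\gamma$ for each $i$. For arbitrary distributions $Q_1,\dots,Q_r$, write $\bar Q=r^{-1}\sum_iQ_i$. Let $\chi(Q_i)$ be the probability that two independent draws from $Q_i$ differ.

Draw $\zeta_i\sim Q_i$ independently. Every decision satisfies

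$$Q_i(h(x,\cdot))\le h(x,\zeta_i)+Q_i(\Xi\setminus\{\zeta_i\}).$$

Average over $i$, apply (3) with equal weights, and take expectations. This gives

$$Z^*(\bar Q)\le\frac1r\sum_{i=1}^r\big[Q_i(c_i)+\chi(Q_i)\big].\tag{9}$$

Next, generate $k$ observations as follows. Draw $k$ independent uniform labels from $\{1,\dots,r\}$. At the first occurrence of label $i$, use $\zeta_i$. At later occurrences, use fresh draws from $Q_i$. These observations are i.i.d. from $\bar Q$. Given $\zeta_{1:r}$, the mean of their empirical distribution is $\bar Q'$, where

$$Q_i'=\theta\delta_{\zeta_i}+(1-\theta)Q_i$$

and $\theta$ is the expected fraction of first occurrences. A union bound gives $1-\theta\le(k-1)/(2r)$. Applying (2) conditionally on $\zeta_{1:r}$, we get

$$\mathbb EZ^*(\bar Q')\ge W_k(\bar Q)\ge Z^*(\bar Q)-\Delta_k.$$

Moreover,

$$\mathbb EQ_i'=Q_i,\qquad\mathbb E\chi(Q_i')=(1-\theta^2)\chi(Q_i)\le\frac kr\,\chi(Q_i).$$

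Start from $Q_i=F_i$, perform this update $j$ times, and apply (9) to the result. We find

$$Z^*(\bar F)-j\Delta_k\le\frac1r\sum_iF_i(c_i)+\Big(\frac kr\Big)^j.$$

By concavity, $Z^*(\bar F)>r^{-1}\sum_iF_i(c_i)+\gamma$. Taking the supremum over $r$ proves (5). With $\gamma=(j+1)\varepsilon$, the condition $\Delta_k\le\varepsilon$ forces $k\ge\varepsilon^{1/j}d_\gamma$, which is the lower bound in (6). □

*Proof of Theorem 1.* Theorem 2 shows that (a) and (b) are equivalent.

Assume (b). The value of each bag in Algorithm 1 has the law of $H_k$. By (11) in Section A and convexity of the exponential,

$$\mathbb E\exp\{\lambda(Z^D_{n,k}-W_k)\}\le e^{\lambda^2/(8k)}\quad\text{for all real }\lambda.$$

Hence $|Z^D_{n,k}-W_k|\le\rho$ with probability at least $1-\alpha$, and on this event the interval contains $Z^*$. Its length is $2\rho+\beta$, which can be made arbitrarily small. This proves (c).

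Assume (c). We use a standard collision argument; versions of it appear in Shalev-Shwartz et al. (2010) and Goldreich and Ron (2016). Suppose the procedure uses $n$ observations, and let $m\ge2n^2$. Draw $\xi_{1:m}$ from $F$, and run the procedure on $n$ draws with replacement from these points.

The interval contains $H_m(\xi_{1:m})$ with probability at least $3/4$, because this is the optimal value of the empirical distribution. With probability at least $3/4$ no index is drawn twice, and given this event the input is i.i.d. from $F$. The interval therefore contains $Z^*(F)$ with probability at least $9/16$. It contains both numbers with probability at least $5/16$.

By (11) and Chebyshev's inequality, $|H_m-W_m|>m^{-1/2}$ has probability at most $1/4$. Since $5/16>1/4$, we conclude that $\Delta_m\le\varepsilon+m^{-1/2}$. This proves (b). □

### 3.5 The Limit at a Single Distribution

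Budgets also describe the limiting bound at a given $F$, even when the dimension is infinite. Let $\mathcal B(F)$ be the set of budgets $c$ with the following property: for every $r$ and $F^r$-almost every $\xi_{1:r}$, inequality (3) holds for all $w$ with $c_1=\dots=c_r=c$. The next result parallels Talagrand's (1987) description of Glivenko–Cantelli classes through almost-sure shattering.

**Theorem 3 (Limit of the Bagging Target)** Under Assumption 1,

$$\lim_{k\to\infty}W_k(F)=\min_{c\in\mathcal B(F)}F(c).$$

In particular, $W_k(F)\to Z^*(F)$ if and only if no member of $\mathcal B(F)$ has mean below $Z^*(F)$.

*Proof.* Taking equal weights in (3) shows that $W_k(F)\le F(c)$ for every $c\in\mathcal B(F)$.

For the reverse inequality, enumerate $\mathcal X_0$, and let $\hat x_k$ be its first member within $1/k$ of the SAA optimum. Put

$$a_i=h(\hat x_k,\xi_i),\qquad c_k(\xi)=\mathbb E[a_1\mid\xi_1=\xi].$$

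Then $F(c_k)\le W_k(F)+1/k$.

Fix $r\ge2$ and let $k\ge r$. Form $L=\lfloor(k-1)/(r-1)\rfloor$ disjoint groups of size $r-1$ from $\xi_{2:k}$. The variables $\mathbb E[a_1\mid\xi_1,\text{group}]-c_k(\xi_1)$ are projections of $a_1$ onto mutually orthogonal subspaces of $L^2$. By symmetry they have equal norms, so each has second moment at most $1/L$. Define

$$V_r(c)=\mathbb E\sup_w\Big[\inf_x\sum_{i\le r}w_i\big(h(x,\xi_i)-c(\xi_i)\big)\Big]_+.$$

For every $w$, we have $\inf_x\sum_{i\le r}w_ih(x,\xi_i)\le\sum_{i\le r}w_i\mathbb E[a_i\mid\xi_{1:r}]$. Hence $V_r(c_k)\le r/\sqrt L$, which tends to zero as $k\to\infty$.

A subsequence of $(c_k)$ converges weakly in $L^2(F)$ to a budget $c$ with $F(c)\le\lim_kW_k(F)$. Each $V_r$ is convex and continuous on $L^2(F)$, and hence weakly lower semicontinuous. Thus $V_r(c)=0$ for all $r$, which means $c\in\mathcal B(F)$. □

## 4 EXAMPLES

### 4.1 Sharpness of the Bag Size Bounds

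Consider $q$ sites, each of which can receive a request of type $+$ or $-$. A scenario is a pair $(j,\pm)$. A decision equips every site for one type, and may equip up to $b$ sites for both. The cost is 1 if the request cannot be served and 0 otherwise.

Put $m_j=\min\{F(j,+),F(j,-)\}$. Then $Z^*(F)$ is the sum of the $q-b$ smallest $m_j$. For uniform $F$, with sample counts $N_{j,\pm}$,

$$Z^*(F)=\frac{q-b}{2q},\qquad W_k(F)\le\frac1k\sum_j\mathbb E[N_{j,+}N_{j,-}]\le\frac k{4q}.\tag{10}$$

**Theorem 4 (Both Extremes Occur)** Let $0<\gamma<1/2$.

1. If $b=0$, then $d_\gamma=q$, $s_\gamma=1$, and
$$\frac12-\frac k{4q}\le\Delta_k\le\sqrt{q/k}.$$
2. If $q=2ab$ for integers $1\le b\le a$, then $d_\gamma\le4a/\gamma$ and $s_\gamma\le3b/\gamma$, while $\Delta_k\ge1/8$ for all $k\le ab$.

At fixed accuracy, the first case needs a bag size linear in the dimension. It also shows that the one-color dimension cannot control the bias by itself. The second case shows that the product in (6) is needed. With $a=b$, it rules out any general upper bound that is subquadratic in the dimension.

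*Proof.* The lower bounds on $\Delta_k$ follow from (10). When $b=0$ there are $2^q$ decisions, and the maximal inequality for bounded averages gives $\Delta_k\le\sqrt{q/k}$.

Let $c_1,\dots,c_r$ be compatible and $\gamma$-infeasible. Define

$$e_{ij}=\big(1-c_i(j,+)-c_i(j,-)\big)_+.$$

We use two observations.

*First, $\sum_j(e_{ij}-\gamma)_+>b$ for every $i$.* Otherwise, the numbers $z_j=(e_{ij}-\gamma)_+\in[0,1]$ sum to at most $b$. For every $F$ we would then have

$$Z^*(F)\le\sum_jm_j(1-z_j)\le\sum_jm_j(1-e_{ij})+\gamma\le F(c_i)+\gamma,$$

contradicting infeasibility.

*Second, suppose $t$ distinct sites are assigned disjoint pairs of colors, and the pair $(i,i')$ at site $j$ has $\min(e_{ij},e_{i'j})=v_j>0$. Then $\sum_jv_j\le b$.* Indeed, at each such site one of the two signs $\sigma$ satisfies $c_i(j,\sigma)+c_{i'}(j,-\sigma)\le1-v_j$. Every decision has total cost at least $t-b$ on these $2t$ scenarios. So (3) gives $t-b\le t-\sum_jv_j$.

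When $b=0$, each color therefore has $e_{ij}>0$ at some site, and no two colors share such a site. This gives $d_\gamma\le q$ and $s_\gamma\le1$. Equality follows by considering the $q$ budgets that vanish at one site and equal 1 elsewhere.

Now let $b\ge1$. Repeatedly choose an unused site $j$ and two unused colors $i,i'$ that maximize $v_j=\min(e_{ij},e_{i'j})$, and mark all three as used. Stop when no choice has $v_j>\gamma$. By the second observation, at most $2b/\gamma$ colors are used. Set $v_j=\gamma$ at the unused sites. Since $v_j\le1$,

$$\sum_j(v_j-\gamma)\le(1-\gamma)\sum_{j\text{ used}}v_j\le(1-\gamma)b.$$

By the first observation, each unused color must then have $e_{ij}>v_j$ at more than $\gamma b$ sites. By the greedy rule, at most one unused color has $e_{ij}>v_j$ at any given site. Hence there are at most $q/(\gamma b)$ unused colors, and at most one if all the budgets are equal. It follows that

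$$d_\gamma\le\frac{2b}\gamma+\frac q{\gamma b}\le\frac{4a}\gamma,\qquad s_\gamma\le\frac{2b}\gamma+1\le\frac{3b}\gamma.\qquad\square$$

### 4.2 Programs with Helly-Type Geometry

The dimension can sometimes be bounded by a direct geometric argument. Let $\mathcal X$ be the unit ball of a separable Hilbert space, and let $h$ be convex and 1-Lipschitz in $x$. Uniform convergence can fail in this class, yet $d_\gamma\le\gamma^{-2}$. This is a form of the colorful Helly theorem of Adiprasito et al. (2020), and the proof is short.

Take a compatible list of $\gamma$-infeasible budgets. Let $K_0=\mathcal X$, and let $x_i$ denote the point of least norm in $K_i$. By infeasibility, choose $\xi_i$ with $h(x_{i-1},\xi_i)>c_i(\xi_i)+\gamma$, and set

$$K_i=K_{i-1}\cap\{x:h(x,\xi_i)\le c_i(\xi_i)\}.$$

This set is nonempty by compatibility, convexity and weak compactness. Then

$$\|x_i\|^2\ge\|x_{i-1}\|^2+\|x_i-x_{i-1}\|^2\ge\|x_{i-1}\|^2+\gamma^2,$$

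so the list has length at most $\gamma^{-2}$.

Lemma 1 also converts classical colorful Helly theorems, which involve no randomized decisions, into convergence rates.

**Theorem 5 (Rates from Classical Colorful Helly Theorems)** Let $h$ take values in $[0,1]$, with every $H_k$ measurable. Suppose the sets $\{x:h(x,\xi)\le v\}$ have the following property: whenever $r$ finite families of them are such that every choice of one set per family has a common point, some family has a common point. Then, for every $F$ and $k\ge2$,

$$\lim_{m\to\infty}W_m(F)-W_k(F)\le Cr\sqrt{\frac{\log k}k}.$$

Thus the same bound holds for $Z^*(F)-W_k(F)$ whenever $W_m(F)\to Z^*(F)$, and in particular for every discrete $F$. By Lovász's theorem, $r=p+1$ works for quasi-convex costs on a convex subset of $\mathbb R^p$. No Lipschitz constant or diameter enters the bound.

*Proof.* Let $P$ have at most $2k$ atoms. We apply Lemma 1 with $Q_i=P$, $\gamma=0$ and $M=k$. Let $\mathcal C_i$ consist of the grid-valued functions $c$ on the support of $P$ that equal 1 at all but at most $r$ atoms, and for which no decision satisfies $h(x,\cdot)\le c$. There are at most $G=(2k^2)^r$ of them.

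If $P(u)<Z^*(P)$, the sets $\{x:h(x,t)\le u(t)\}$, with $t$ ranging over the atoms, have no common point. Applying the hypothesis to $r$ copies of this family gives at most $r$ of its sets with no common point. Raising $u$ to 1 at the other atoms produces a member of $\mathcal C_i$, so condition 2 holds. The hypothesis also rules out realized patterns of length $r$ or more. Taking $d=r$ and using $\Phi\le(k+1)^rG^r$, we obtain

$$Z^*(P)-W_k(P)\le Cr\sqrt{(\log k)/k}.$$

Now let $P$ be the empirical distribution of $2k$ draws from $F$, so that $\mathbb EZ^*(P)=W_{2k}(F)$. Given its indices, a resample of size $k$ is a weighted sample of at most $k$ independent draws from $F$. The function

$$w\mapsto\mathbb E\inf_x\sum_{i\le k}w_ih(x,\xi_i)$$

is concave and symmetric on the simplex, so it is largest at equal weights. Hence $\mathbb EW_k(P)\le W_k(F)$, and

$$W_{2k}(F)-W_k(F)\le Cr\sqrt{(\log k)/k}.$$

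Summing this bound over $k,2k,4k,\dots$ completes the proof. □

These general bounds need not give the best rate for a particular program, and the dimension may be hard to compute. Theorem 4 shows that $d_\gamma$ determines the bag size only up to a square. We leave open whether a finer combinatorial quantity determines it up to logarithmic factors.

## A APPENDIX

**Theorem 6 (Multi-Marginal Duality; Kellerer 1984)** Let $F$ be a Borel probability measure on a Polish space $\Xi$, and let $\phi:\Xi^N\to\mathbb R$ be bounded and Borel. Then

$$\sup_\nu\nu(\phi)=\inf\sum_{l=1}^NF(f_l).$$

The supremum is over laws on $\Xi^N$ whose marginals all equal $F$. The infimum is over $F$-integrable Borel functions $f_l:\Xi\to(-\infty,\infty]$ with $\sum_lf_l(\zeta_l)\ge\phi(\zeta)$ for every $\zeta$.

We also use two standard facts (Boucheron et al. 2013). Hoeffding's lemma states that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$ and real $\lambda$. Since changing one observation changes $H_k$ by at most $1/k$, the bounded differences inequalities give

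$$\mathbb Ee^{\lambda(H_k-W_k)}\le e^{\lambda^2/(8k)},\qquad\operatorname{Var}(H_k)\le\frac1{4k}.\tag{11}$$
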